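# When Polyhedra Suffice after a Change of Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linearizing change-of-bases abstraction replaces a non-linear system by a linear one, which is then analyzed using convex polyhedra. We ask what this second step loses, compared with arbitrary semialgebraic invariants, if the basis may be enlarged by monomials. For a linear ODE or single-path linear loop, without guards and with one initial state, it loses nothing. Moreover, the degree of the monomials needed depends only on the system, its initial state and the degrees of the polynomials in the property.

With auxiliary variables, the equivalence extends to semialgebraic initial sets, and to guard-free linear hybrid systems whose locations form a tree and whose dynamics commute within each location. For an unguarded single-path loop with real eigenvalues, every true semialgebraic safety property then has a polyhedral proof. The same holds for an ODE with real eigenvalues, a compact initial set and an open property. The auxiliary variables can be necessary even when the initial set is a box and the property is a half-space.

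## 1 Introduction

In this paper, we study the proving power of the *Change-of-Bases* (CoB) method of Sankaranarayanan [10]. The method finds a map $\alpha$ under which a non-linear system has linear dynamics, computes a polyhedral invariant for those dynamics, and substitutes $\alpha(x)$ back into it.

Polyhedra appear to be the weak link. They are convex and have finitely many faces, whereas linear systems have curved, spiralling and disconnected reachable sets. However, the monomials of degree at most $d$ in the components of $\alpha$ form another linearizing transformation. This suggests a question:

> If a safety property follows from some semialgebraic invariant of a linear abstraction, does it follow from a single convex polyhedral invariant of a larger one?

As in [10], an abstract system may be restricted to a set that contains the image of the transformation. We take this set to be a polyhedron too, and we allow strict inequalities. The systems being abstracted have no guards or domain restrictions. Our results are as follows.

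(a) For an ODE or single-path loop with one initial state, the answer is yes, for every spectrum and with no robustness or boundedness assumption. One abstraction serves all properties of a given degree, whatever their coefficients and Boolean structure (Theorem 1).

(b) With auxiliary variables, the answer is yes for all semialgebraic initial sets. This includes tree-shaped hybrid systems whose dynamics commute within each location (Theorem 2).

(c) For a single-path loop with real eigenvalues, every *true* semialgebraic safety property is provable in this way. For an ODE with real eigenvalues, this holds when the initial set is compact and the property is open (Theorem 3).

(d) The restriction of the abstract state space cannot be dropped from (a), nor the auxiliary variables from (b) (Theorems 4 and 5).

### 1.1 Motivating Examples

**Example 1.** Consider $\dot x=-x$, $\dot y=-\sqrt2\,y$ from $(1,1)$, with the property $x^4\ge y^3$. No convex invariant in $(x,y)$ proves it, since the convex hull of the trajectory has points arbitrarily near $(\frac12,\frac12)$. However, $q_1=x^4-y^3$ and $q_2=y^3$ satisfy
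$$\dot q_1=-4q_1+(3\sqrt2-4)q_2,\qquad \dot q_2=-3\sqrt2\,q_2 .$$
Since $3\sqrt2>4$, the polyhedron $q_1\ge0\wedge q_2\ge0$ is invariant. ∎

**Example 2.** Consider $\dot x_1=x_2$, $\dot x_2=x_3$, $\dot x_3=6$, with initial set $[0,1]\times[1,2]\times[-4,-3]$ and property $x_1\ge0$. Add a clock $t$ and a frozen copy $z$ of the initial state. The constraints
$$z\in[0,1]\times[1,2]\times[-4,-3],\qquad t\ge0,\qquad x_1=z_1+z_2t+\tfrac12z_3t^2+t^3$$
form a polyhedral invariant over monomials, and they imply $x_1\ge t(t-1)^2\ge0$. Theorem 5 shows that without added variables, no polynomial change of bases admits a polyhedral proof. ∎

### 1.2 Related Work

Polyhedra over monomials were used to generate non-linear invariants by Bagnara et al. [3] and in [10]. We are not aware of an earlier completeness theorem for this approach. In a fixed basis, Fijalkow et al. [5] decide the existence of closed semilinear invariants for simple affine loops. Monniaux [7] recently proved the existence of polyhedral invariants undecidable for guarded linear programs.

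The closest results are due to Almagor et al. [1, 2], who show that every o-minimal invariant of a linear orbit contains a "trajectory cone". For loops they obtain semialgebraic invariants by fattening this cone and adjoining finitely many points. For ODEs their semialgebraic construction covers a tail of the orbit. Condition (A2) in Lemma 2 below is their theorem, and our proof of it follows their ideas. We go further by showing that whenever a semialgebraic invariant for the whole orbit exists, a conjunction of inequalities of bounded degree suffices, and its inductiveness is a fact of linear arithmetic.

Our certificates are a form of the vector barrier certificates of Sogokon et al. [11]. Cases (i) and (ii) of Lemma 3 are versions of the positive realization theorems of Soittola [12] and O'Cinneide [8], in the invariant-cone language of Ohta et al. [9]. Case (iii) lies outside those theorems. Section 3 bounds the fundamental matrix of a system by a polyhedron, an idea used in abstract acceleration by Jeannet et al. [6].

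**Organization:** Section 2 treats a single initial state. Section 3 treats initial sets and hybrid systems, and Section 4 proves the two negative results.

## 2 Polyhedral Proofs for ODEs and Loops

### 2.1 Preliminaries

Let $A$ be a real $n\times n$ matrix. We treat two kinds of linear systems together:

- the ODE $\dot x=Ax$, with times $\mathbb T=[0,\infty)$ and flow $\varphi_t=e^{tA}$;
- the loop $x:=Ax$, with $\mathbb T=\mathbb N$ and $\varphi_t=A^t$.

Given an initial set $X_0$, an *invariant* is a set $I\supseteq X_0$ with $\varphi_t I\subseteq I$ for all $t\in\mathbb T$. A *property* is a set $S$ of safe states. A *polyhedron* is a finite conjunction of strict or non-strict affine inequalities.

A semialgebraic set has *degree at most $\delta$* if it is a finite Boolean combination of sign conditions on polynomials of degree at most $\delta$. Quantifier elimination yields polynomials whose degrees are bounded in terms of the input degrees and the number of variables, independently of the number of input polynomials [4].

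Let $\nu_d(x)$ list the monomials of degrees $1,\dots,d$. Then $w=\nu_d(x)$ obeys affine dynamics, which we call the *abstract system*. We identify polynomials of degree at most $d$ with affine functions of $w$.

**Definition 1.** A *polyhedral proof of $S$ of degree $d$* is a pair of polyhedra $(P,Y)$, with $Y$ closed, such that:

1. $\nu_d(X_0)\subseteq P$ and $\nu_d(\mathbb R^n)\subseteq Y$.
2. For an ODE, every abstract trajectory from $P$ stays in $P$ for as long as it stays in $Y$. For a loop, the abstract update maps $P\cap Y$ into $P$.
3. $\nu_d^{-1}(P)\subseteq S$.

Here $Y$ is the abstract state invariant, or abstract guard, of [10]. Condition 3 is non-linear but does not involve the dynamics. By conditions 1 and 2, $\nu_d^{-1}(P)$ is a semialgebraic invariant.

**Note:** Any polynomial linearizing CoB has the form $\Lambda\circ\nu_d$ with $\Lambda$ affine. Since $\nu_d(\mathbb R^n)$ lies in no hyperplane, $\Lambda$ intertwines the two abstract systems, and proofs pull back along it. Using only the maps $\nu_d$ therefore loses nothing. Definition 1 also applies to affine systems, which reduce to linear ones by appending a constant coordinate.

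### 2.2 Certificates

For the rest of Section 2, let $X_0=\{x_0\}$ and $\gamma(t)=\varphi_tx_0$. Let $E$ be the algebra of functions $t\mapsto p(\gamma(t))$, for real polynomials $p$. Let $Z\subseteq\mathbb R^n$ be the zero set of the polynomials that vanish on the trajectory. An element of $E$ is both a function of time and a function on $Z$.

Write $f_s(t)=f(t+s)$ for the shift by $s$. The operator $D$ is differentiation for an ODE and the shift by one for a loop.

**Definition 2.** A *certificate* in an algebra of functions on $\mathbb T$ is a finite vector $q$ of its elements such that
$$q(0)\ge0,\qquad Dq=Mq+\sigma .$$
The entries of $\sigma$ must be sums of squares in the algebra. The constant matrix $M$ must be non-negative for a loop, and non-negative off the diagonal for an ODE.

Certificates can be concatenated.

**Lemma 1.** *Let $q$ be a certificate in $E$, and let $\Delta\in E$ have the form $ce^{\rho t}$ with $c>0$ and $\rho\in\mathbb R$. Every set containing $\{\xi\in Z:\Delta(\xi)>0,\ q(\xi)\ge0\}$ has a polyhedral proof. Its degree depends only on $Z$ and on the degrees of polynomials representing $\Delta$, $q$ and the squares in $\sigma$.*

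*Proof.* Represent $\sigma$ by sums of squares of polynomials. Take $d$ at least as large as all the representing degrees, and large enough that the polynomials of degree at most $d$ vanishing on the trajectory define $Z$. These vanishing polynomials form a space closed under the Lie derivative (for a loop, under composition with $A$). They therefore define an affine subspace that the abstract system preserves.

On this subspace, the abstract dynamics satisfies $Dq=Mq+\sigma$ and preserves the sign of $\Delta$. Let $P$ be the subspace cut by $q\ge0$ and $\Delta>0$, and let $Y=\{\sigma\ge0\}$. Condition 2 is immediate for a loop. For an ODE it follows from
$$q(t)=e^{tM}q(0)+\int_0^te^{(t-s)M}\sigma(s)\,ds,$$
because $e^{tM}$ has non-negative entries. Conditions 1 and 3 hold by construction. ∎

### 2.3 What an Invariant Must Contain

Let $V$ be the linear span of the trajectory. For a loop, we assume that $A|_V$ is invertible until the proof of Theorem 1.

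For each eigenvalue $\lambda$ of $A|_V$, put $\chi_\lambda(t)=e^{\lambda t}$ for an ODE and $\chi_\lambda(t)=\lambda^t$ for a loop. These functions generate a multiplicative group $\Gamma$, which is closed under conjugation. Write $\theta(t)=t$. The functions $\theta^j\chi$, for $j\ge0$ and $\chi\in\Gamma$, are linearly independent. Let $F$ be the algebra of real-valued functions in their complex span. If $A|_V$ is diagonalizable over $\mathbb C$, we allow only $j=0$ and say that $\theta$ is *absent*.

Put $\Delta(t)=\det(\varphi_t|_V)^2$. With $k=\dim V$, it is represented on $V$ by a positive multiple of $\det[x,Ax,\dots,A^{k-1}x]^2$, so it is a square in $E$.

The complexification of $E$ contains every $\chi_\lambda$, and it contains some $\theta\chi_\lambda$ unless $\theta$ is absent. Since $\Delta$ is a product of positive powers of all the $\chi_\lambda$, we have $F=E[1/\Delta]$.

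The points of $Z^\circ=Z\cap\{\Delta>0\}$ thus correspond to the $\mathbb R$-algebra homomorphisms $F\to\mathbb R$. Such a point $\xi$ is specified by a real number $\theta(\xi)$, unless $\theta$ is absent, and by a homomorphism $\chi\mapsto\chi(\xi)\in\mathbb C^*$ that commutes with conjugation.

The positive-valued members of $\Gamma$ form a free abelian group $\Gamma_+$. Choose a basis $y_1,\dots,y_r$ of decreasing exponentials, and define
$$H=\{\xi\in Z^\circ: y_1(\xi),\dots,y_r(\xi)>0\},\qquad \pi=(\theta,y_1,\dots,y_r),$$
omitting $\theta$ if it is absent.

The compact group $T=\operatorname{Hom}(\Gamma/\Gamma_+,S^1)$ acts on $H$ by $\chi(\tau\xi)=\tau(\chi)\chi(\xi)$, leaving $\theta$ fixed. Its orbits are the fibres of $\pi$ on $H$. Indeed, the ratio of two points in a fibre is a homomorphism trivial on $\Gamma_+$, and it has modulus one because $\chi\bar\chi\in\Gamma_+$.

Define $\kappa(t)\in T$ by $\kappa(t)(\chi)=\chi(t)/|\chi(t)|$. The closure of the semigroup $\kappa(\mathbb T)$ is a subgroup of $T$ with trivial annihilator, so it equals $T$. Hence every tail of $\kappa$ is dense. With $a(t)=\kappa(t)^{-1}\gamma(t)$, we have
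$$\chi(\tau a(t))=\tau(\chi)|\chi(t)|,\qquad \varphi_s(\tau a(t))=\kappa(s)\tau\,a(t+s).\tag{1}$$
Each $\varphi_s$ is a homeomorphism of $H$: it adds $s$ to $\theta$ and multiplies each $\chi$ by $\chi(s)$.

**Definition 3.** A semialgebraic set $S$ is *admissible* if:

- **(A1)** it contains the trajectory;
- **(A2)** it contains $T\gamma(t)$ for all large $t$;
- **(A3)** for an ODE, it contains a neighbourhood in $H$ of $\gamma(t)$ for each $t>0$.

**Lemma 2.** *Every semialgebraic invariant is admissible. If $T$ is finite, then (A1) implies (A2) for every semialgebraic set.*

*Proof.* Let $S$ be semialgebraic and satisfy (A1). By (1), each polynomial $p$ in its description has a finite expansion
$$p(\tau a(t))=\sum_{j,\rho}c_{j,\rho}(\tau)\,t^je^{\rho t},$$
with real exponents $\rho$ and continuous real coefficients.

By successive shrinking, choose a non-empty open set $O\subseteq T$ on which each coefficient either vanishes identically or has constant sign and is bounded away from zero. The leading terms then dominate uniformly. So for some $t_1$, the sign of each $p(\tau a(t))$ is constant over $\tau\in O$, $t\ge t_1$.

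Some $t\ge t_1$ has $\kappa(t)\in O$, and $\kappa(t)a(t)=\gamma(t)\in S$. Therefore $Oa(t)\subseteq S$ for all $t\ge t_1$. If $T$ is finite, we can take $O$ to be each singleton in turn, which proves (A2).

Now let $S$ be an invariant. Finitely many translates $\kappa(s_i)O$ cover $T$. By (1), $Ta(t)\subseteq S$ for $t\ge t_1+\max_i s_i$. This is (A2).

For (A3), each $p$ either vanishes on $Z$ or, by analyticity, has a constant non-zero sign along $\gamma$ on some interval $(0,\eta)$. The points of $H$ with these signs form an open subset of $H$. It is contained in $S$ and contains $\gamma(t)$ for small $t>0$. Its images under the maps $\varphi_s$ give (A3). ∎

### 2.4 Inequalities That Have Certificates

Call an element of $F$ *decaying* if it only involves terms $\theta^j\chi$ with $|\chi(t)|\to0$.

**Definition 4.** Let $f\in F$ be non-negative on $\mathbb T$ and, for an ODE, positive for $t>0$. We call $f$ *good* if one of the following holds:

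- **(i)** $f$ is a positive constant $c$ plus a decaying function;
- **(ii)** $f\ne0$ and $f$ only involves exponentials from $\Gamma_+$;
- **(iii)** $r=0$ and $f=c\theta^e+\sum_{j<e}\theta^j\psi_j$, where $c>0$ is constant, $e\ge1$, and the $\psi_j$ lie in the span of $\Gamma$.

**Lemma 3.** *Every good $f$ is an entry of a certificate in $F$. If $f$ ranges over a fixed finite-dimensional space, then so do the entries of the certificate and the functions squared in $\sigma$.*

*Proof.* We first construct a finite-dimensional $D$-stable space $W\ni f$, a certificate $q$ with entries in $W$, and a convex cone $K\subseteq W$ generated by these entries and some sums of squares. We arrange that for some $s>0$, the shift $f_s$ lies in $K$, and in the interior of $K$ for an ODE.

*Case (i).* Let $W_-$ be spanned by the shifts of $f-c$, and let $W=\mathbb R\oplus W_-$. Put $B=D$ for a loop, and $B=1+\epsilon D$ with small $\epsilon>0$ for an ODE. Then $B$ fixes constants and has spectral radius below one on $W_-$.

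Take a polytope $Q_0\subset W_-$ with $0$ in its interior, and $j\ge1$ with $B^jQ_0\subseteq Q_0$. The polytope $Q=\operatorname{conv}\bigcup_{i<j}B^iQ_0$ satisfies $BQ\subseteq Q$. Scale it so that $|v(0)|\le1$ for all $v\in Q$. The functions $1+v$, for vertices $v$ of $Q$, then form a certificate. Their cone $K$ has $c=\lim f_s$ in its interior.

*Case (ii).* Let $W$ be spanned by the shifts of $f$. The eigenvalues $\mu_1\le\dots\le\mu_m$ of $D$ on $W$, listed with multiplicity, are real, and they are positive for a loop. Put $v_0=f$ and $v_j=(D-\mu_j)v_{j-1}$. Then $v_0,\dots,v_{m-1}$ is a basis of $W$, and $v_m=0$.

The dominant term of $f$ belongs to $\mu_m$ and has a positive coefficient. A factor $D-\mu_j$ with $\mu_j<\mu_m$ multiplies this coefficient by $\mu_m-\mu_j$. A factor $D-\mu_m$ lowers the power of $\theta$ and also keeps the coefficient positive. Hence $v_0,\dots,v_{m-1}$ are eventually positive.

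Since $Dv_{j-1}=\mu_jv_{j-1}+v_j$, their shifts by a large $s_0$ form a certificate, and we let $K$ be its cone. For a loop take $s=s_0$. For an ODE take $s=s_0+1$. In the shifted basis, $D$ is bidiagonal with ones below the diagonal, so $f_s=e^Df_{s_0}$ has strictly positive coordinates.

*Case (iii).* Every $\chi\in\Gamma$ now has modulus one. Let $\psi$ range over the real and imaginary parts of the exponentials occurring in $f$. Each $1-\psi^2$ is then a square. Let $\Phi$ be spanned by $1$ and these $\psi$, and put
$$W=\mathbb R\theta^e\oplus\bigoplus_{j<e}\theta^j\Phi,\qquad q=(1,\theta,\dots,\theta^e).$$
Let $K$ be generated by $q$ and the following sums of squares, for $j<e$ and $b>0$:
$$
\begin{aligned}
\theta^j(1\pm\psi)&=\tfrac12\theta^j\big((1\pm\psi)^2+1-\psi^2\big)&&(j\text{ even}),\\
\theta^{j+1}\pm2b\,\theta^j\psi+b^2\theta^{j-1}&=\theta^{j-1}\big((\theta\pm b\psi)^2+b^2(1-\psi^2)\big)&&(j\text{ odd}).
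\end{aligned}
$$
All coefficients of $(\theta+1)^e$ are positive. It therefore stays in $K$ under small perturbations in each direction $\pm\theta^j$ ($j\le e$) and $\pm\theta^j\psi$ ($j<e$). These directions span $W$, so $(\theta+1)^e$ is an interior point of $K$.

The linear map $R_s$ that multiplies the part of $\theta$-degree $j$ by $s^j$ satisfies $R_sK=K$. The shifts of the $\psi_j$ are bounded in $\Phi$, so $s^{-e}R_sf_s\to c(\theta+1)^e$. Hence $f_s$ is an interior point for large $s$.

*From time $s$ back to time $0$.* For a loop, append $f,Df,\dots,D^{s-1}f$ to $q$. The result is a certificate.

For an ODE, put $\eta=s/N$ and $f^{[k]}=(1+\eta D)^kf$, so that
$$Df^{[k]}=(f^{[k+1]}-f^{[k]})/\eta .$$
As $N\to\infty$, Euler's method gives $f^{[k]}-f_{k\eta}\to0$ in $W$, uniformly over $k\le N$. Thus $f^{[N]}\in K$ for large $N$. Appending $f^{[0]},\dots,f^{[N-1]}$ to $q$ gives a certificate, provided that all $f^{[k]}(0)\ge0$.

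Let $m$ now be the order of vanishing of $f$ at $0$, so that $D^mf(0)>0$. Choose $C$ with $|D^jf(0)|\le C^{j+1}$ for all $j$. For $k<m$ we have $f^{[k]}(0)=0$. For $k\ge m$, the bound $\binom k{m+i}\le\binom km k^i/i!$ gives
$$f^{[k]}(0)\ge\binom km\eta^m\Big(D^mf(0)-C^{m+1}\big(e^{Ck\eta}-1\big)\Big).$$
This is positive when $k\eta\le t_0$, for some $t_0\in(0,s)$ independent of $N$. On $[t_0,s]$ the function $f$ has a positive minimum, so uniform convergence handles the remaining $k$.

Finally, if $f$ lies in a fixed finite-dimensional space, then the whole construction uses only a fixed finite set of terms $\theta^j\chi$. ∎

### 2.5 The Completeness Theorem

Good inequalities let us control the tail of the trajectory and confine all remaining points to a compact set. We then treat that set one neighbourhood at a time.

**Lemma 4.** *Let $S$ be admissible and of degree at most $\delta$. There is a certificate $q$ in $E$ with $Z^\circ\cap\{q\ge0\}\subseteq S$. Its entries and squares have representatives whose degree is bounded in terms of $A$, $x_0$ and $\delta$.*

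*Proof.* "Bounded" integers in this proof are bounded in terms of $A,x_0,\delta$. It suffices to find finitely many good functions whose joint non-negativity on $Z^\circ$ implies membership in $S$, all lying in a finite-dimensional space that depends only on $A,x_0,\delta$.

Indeed, Lemma 3 then places them in a certificate in $F=E[1/\Delta]$. Multiplying by a bounded even power of $\Delta$ clears the denominators, including those inside the squares. This preserves signs on $Z^\circ$. It also preserves the form of a certificate, since it only adds a scalar matrix to $M$ for an ODE, or scales $M$ positively for a loop.

If $r=0$ and $\theta$ is absent, then $Z^\circ=H$ is a single $T$-orbit, and it lies in $S$ by (A2). Two cases remain. In each, $\gamma$ is injective, because $y_1$ or $\theta$ is strictly monotone along it.

*Step 1: reduction to a compact set.* The set $J=\{b:\pi^{-1}(b)\subseteq S\}$ is semialgebraic of bounded degree. By (A2), it contains $\pi(\gamma(t))$ for large $t$.

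**Case $r\ge1$.** Impose $y_1,\dots,y_r\ge0$, which confines us to $H$, and write $y=y_1$.

Let $g_1,\dots,g_l\in F$ be the non-zero polynomials describing $J$, composed with $\pi$. Distinct monomials in the components of $\pi$ are linearly independent. Each $g_j$ is therefore a non-zero combination of terms with real exponents, and after a change of sign it is eventually positive. Every point of $H$ at which all the $g_j$ are positive lies in $S$.

The degrees are bounded, so $y^N/g_j\to0$ for some bounded $N$. For large $C$, the functions
$$g_j-y^N+Cy^{N+1}$$
are positive at all times, hence good of type (ii). Impose their non-negativity. Where $y<1/C$, this gives $g_j\ge y^N(1-Cy)>0$, and so membership in $S$.

The map $u=(x,1/\Delta)$ embeds $Z^\circ$ as a closed subset of $\mathbb R^{n+1}$. The image of $H$ is closed too, since no $y_j$ vanishes on $Z^\circ$. Fix $k\ge1$ such that all $y^ku_i$ and $y^ku_iu_j$ are decaying. For large $R$, the function $R-y^k|u|^2$ is good of type (i), and we impose it as well. The points still to be treated lie in the compact set
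$$\mathcal K=\{\xi\in H:\ y\ge1/C,\ y^k|u|^2\le R\}.$$
For $\xi\in H$, define
$$h_\xi=(y-y(\xi))^2+y^k|u-u(\xi)|^2 .$$
This is the positive constant $y(\xi)^2$ plus a decaying function.

**Case $r=0$, with $\theta$ present.** Here $H=Z^\circ=Z$. The semialgebraic set $J\subseteq\mathbb R$ is unbounded above, so it contains a half-line $[t_1,\infty)$. Impose $\theta\ge0$. The points still to be treated lie in $\mathcal K=\{\xi\in H:0\le\theta\le t_1\}$, which is compact because all $|\chi(\xi)|=1$. Define
$$h_\xi=(\theta-\theta(\xi))^2+\sum_\lambda|\chi_\lambda-\chi_\lambda(\xi)|^2 .$$
This is $\theta^2$ plus terms of lower degree in $\theta$.

In both cases, $h_\xi$ is continuous and non-negative on $H$, and it vanishes only at $\xi$. Along the trajectory it tends to a positive limit or to infinity.

*Step 2: local constraints.* For each $\xi\in\mathcal K$, we give a neighbourhood in $H$ and finitely many good functions whose non-negativity on that neighbourhood implies membership in $S$. Write $h=h_\xi$. The functions below have type (i) if $r\ge1$ and type (iii) if $r=0$.

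- *The point $\xi$ is not on the trajectory.* Choose $\epsilon>0$ with $h(t)\ge2\epsilon$ for all $t$. Then $h-\epsilon$ is good, and it excludes the whole neighbourhood $\{h<\epsilon\}$.

- *The system is a loop and $\xi$ is on the trajectory.* Choose $\epsilon>0$ such that every non-zero value $h(t)$ is at least $2\epsilon$. Then $h(h-\epsilon)$ is good. Within $\{h<\epsilon\}$ it admits only $\xi$, which lies in $S$.

- *The system is an ODE and $\xi=\gamma(t)$ with $t>0$.* By (A3), no constraint is needed.

- *The system is an ODE and $\xi=x_0$.* Let $p_i$ be the polynomials describing $S$ that are non-zero in $E$, with signs chosen so that $p_i(t)>0$ for small $t>0$. By (A1), every point of $H$ at which all the $p_i$ are positive lies in $S$. If $r\ge1$, multiply each $p_i$ by a bounded power of $y$ to make it decaying.

  Each $p_i$ solves a constant-coefficient linear ODE of bounded order, so its order of vanishing at $t=0$ is bounded. Choose a bounded $N$ such that $2N$ exceeds these orders and the $\theta$-degrees of the $p_i$. Since $h(t)=O(t^2)$ near $0$, we have $p_i>h^N$ on some interval $(0,\eta)$. On $[\eta,\infty)$, the ratios $(|p_i|+h^N)/h^{N+1}$ have finite suprema. For $C'$ above these suprema, the functions
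$$p_i-h^N+C'h^{N+1}$$
  are good. At any point of $\{h<1/C'\}$ other than $x_0$, their non-negativity gives $p_i\ge h^N(1-C'h)>0$. The point $x_0$ itself lies in $S$.

Finitely many of these neighbourhoods cover $\mathcal K$, and we impose their functions. All exponents used are bounded. The points $\xi$ and the constants $\epsilon,C,C',R$ affect only coefficients, so the functions lie in a space of the required kind. ∎

**Theorem 1.** *Fix a linear ODE or single-path linear loop without guards, and an initial state $x_0$. For every $\delta$ there is a $d$ such that the following are equivalent for all semialgebraic $S$ of degree at most $\delta$:*

1. *$S$ contains a semialgebraic invariant.*
2. *$S$ has a polyhedral proof.*
3. *$S$ has a polyhedral proof of degree $d$.*

*Proof.* The implications $3\Rightarrow2\Rightarrow1$ are immediate. For an ODE, or a loop with $A|_V$ invertible, $1\Rightarrow3$ follows from Lemmas 2, 4 and 1, since a semialgebraic superset of an admissible set is admissible.

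For the remaining loops, split $V=V_0\oplus V_1$, with $A$ nilpotent on $V_0$ and invertible on $V_1$. Write $x=(x',x'')$ accordingly, and let $m$ be the first time at which $x'=0$. Then $Z=\{\gamma(0),\dots,\gamma(m-1)\}\cup Z'$, where $Z'\subseteq V_1$ is the corresponding zero set for the tail $\gamma(m+\cdot)$.

By Lemma 2, $S$ is admissible for the tail. Take $q,\sigma,\Delta$ for the tail from Lemma 4, represented by polynomials in $x''$. Along the whole trajectory, $\Delta$ is an exponential polynomial with non-zero bases. It equals $ce^{\rho t}$ for $t\ge m$, and hence for all $t$.

Add $C|x'|^2$ to each entry of $q$, with $C$ large enough that the resulting vector $\tilde q$ is non-negative at times $0,\dots,m-1$. The vector $D^m\tilde q$ is the certificate for the tail. Therefore $(\tilde q,D\tilde q,\dots,D^m\tilde q)$ is a certificate in $E$, again of bounded degree. Since $\tilde q=q$ on $Z'$, and $S$ contains the first $m$ states, Lemma 1 applies. ∎

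The number of constraints in $P$ is not bounded by this theorem. Sums of squares arise only from type (iii), so $Y$ can be the whole space whenever $r\ge1$.

**Note:** Consider a loop with rational $A$ and $x_0$, and a semialgebraic $S$ defined over $\mathbb Q$. By [1], it is decidable whether $S$ contains an invariant definable in an o-minimal expansion of $\mathbb R_{\exp}$, and if it does, then it contains a semialgebraic invariant. For such loops, polyhedral proofs are therefore as strong as o-minimal invariants, and their existence is decidable.

## 3 Initial Sets and Hybrid Systems

### 3.1 Auxiliary Variables

**Definition 5.** A *flat system* $\Pi$ is a finite rooted tree of locations, with the root as initial location. Each edge $e$ from a parent to a child carries an update $x:=B_ex$. Each location has finitely many *actions*: at most one ODE $\dot x=A_ix$, and any number of self-loops $x:=A_ix$. The matrices of the actions at a location commute. There are no guards or location invariants.

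An invariant of $\Pi$ is a family $(I_\ell)$ that contains $X_0$ at the root and is preserved by all actions and edges. Likewise, a polyhedral proof has one polyhedron $P_\ell$ per location, preserved relative to $Y$ by all abstract actions and edges.

Write $X_0=\omega(\Omega)$, where $\omega$ is a polynomial map and $\Omega$ is a conjunction of polynomial inequalities. Every semialgebraic set has this form, being a projection of a real algebraic set.

The *extension* $\Pi^+$ adds a frozen vector $z$ and one matrix variable $M_i$ per action. Initially
$$z\in\Omega,\qquad x=\omega(z),\qquad M_i=\mathrm{Id}.$$
During action $i$, the matrix $M_i$ follows $\dot M_i=A_iM_i$ or $M_i:=A_iM_i$. At all other times it is unchanged. The system $\Pi^+$ is linear, and its runs project onto exactly the runs of $\Pi$.

**Theorem 2.** *Let $\Pi$ be a flat system with a semialgebraic initial set. A family of properties $(S_\ell)$ contains a semialgebraic invariant of $\Pi$ if and only if it has a polyhedral proof in $\Pi^+$.*

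*Proof.* Given a polyhedral proof, project the sets $\nu_d^{-1}(P_\ell)$ onto $x$. The auxiliary variables do not influence $x$, so the projections form a semialgebraic invariant.

Conversely, let $I_\ell\subseteq S_\ell$ be a semialgebraic invariant. For each action $i$ at location $\ell$, define
$$\Sigma_i=\{M\in\mathbb R^{n\times n}:MI_\ell\subseteq I_\ell\}.$$
This set is semialgebraic, contains $\mathrm{Id}$, and is preserved by the dynamics of $M_i$. Theorem 1 gives a polyhedral proof $(P^i,Y^i)$ of $\Sigma_i$ from the single initial state $\mathrm{Id}$.

Define polynomial matrices along the tree, with a fixed order of factors:
$$\Psi_{\mathrm{root}}=\prod_{i\text{ at root}}M_i,\qquad \Psi_{\ell'}=\Big(\prod_{i\text{ at }\ell'}M_i\Big)B_e\Psi_\ell\quad\text{for }e:\ell\to\ell'.$$
Actions at a location commute, and no location is re-entered. So every reachable state of $\Pi^+$ at $\ell$ satisfies
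$$x=\Psi_\ell\,\omega(z).\tag{2}$$

Take $d$ at least as large as the degrees of (2), of $\Omega$, and of all the proofs $(P^i,Y^i)$. Read $P^i$ and $Y^i$ as constraints on the monomials in $M_i$, and let $Y=\bigcap_iY^i$. Let $P_\ell$ be the intersection of:

- all the polyhedra $P^i$;
- the constraints defining $\Omega$;
- the affine hull of the images under $\nu_d$ of the reachable states at $\ell$.

The abstract variables for monomials in $M_i$ follow their own abstract system during action $i$, and are otherwise constant. Those for monomials in $z$ are always constant. The affine hulls are preserved because all abstract dynamics are affine. Hence $(P_\ell)$ is inductive relative to $Y$, and it contains the initial states.

Finally, suppose that $\nu_d(x,z,M)\in P_\ell$. Then (2) holds, $\omega(z)\in I_{\mathrm{root}}$, and $M_i\in\Sigma_i$ for all $i$. Applying the factors of $\Psi_\ell$ one at a time gives $x\in I_\ell\subseteq S_\ell$. ∎

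### 3.2 Real Eigenvalues

For a single action with real eigenvalues, we need not assume that an invariant exists.

**Theorem 3.** *Let $\Pi$ be a linear ODE or single-path linear loop, without guards and with real eigenvalues. Let $X_0$ and $S$ be semialgebraic. For an ODE, assume also that $X_0$ is compact and $S$ is open. Then $S$ contains all reachable states if and only if it has a polyhedral proof in $\Pi^+$. The degree needed depends only on $\Pi^+$ and the degree of $S$.*

*Proof.* Polyhedral proofs are sound, so assume that $S$ contains all reachable states. The semialgebraic set $\Sigma=\{M:MX_0\subseteq S\}$ then contains the trajectory of $M$ from $\mathrm{Id}$. Its degree is bounded in terms of $X_0$ and the degree of $S$.

The eigenvalues of $M\mapsto AM$ are those of $A$. They are real, so $\Gamma/\Gamma_+$ has order at most two and $T$ is finite. Lemma 2 gives (A2). For an ODE, $\Sigma$ is open, which gives (A3). Thus $\Sigma$ is admissible, or admissible for the tail if the loop is singular.

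This, together with containing the trajectory, is all that the proof of Theorem 1 uses. So $\Sigma$ has a polyhedral proof of bounded degree. Use it in the construction of Theorem 2. Equation (2) then gives $x=M\omega(z)\in S$. ∎

### 3.3 Non-Linear Systems

Let $\alpha$ be a linearizing CoB from a non-linear system to a linear system covered by one of these theorems. Then $\nu_d\circ\alpha$ is again a linearizing CoB, with any auxiliary variables carried along unchanged. A polyhedral proof of $S$ for the linear system thus proves $\alpha(x)\in S$ for the non-linear one.

**Example 3.** The opening example of [10] is
$$\dot x=xy+2x,\qquad \dot y=-\tfrac12y^2+7y+1,\qquad (x,y)(0)\in[0,1]^2 .$$
It is linearized by $\alpha=(x,xy,xy^2)$, with eigenvalues $9$ and $9\pm\sqrt{51}$. Its solutions exist for all $t\ge0$, because $y$ stays bounded. The states reachable from $\alpha([0,1]^2)$ in the linear system are therefore exactly the images of the concrete reachable states.

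Consider any true safety property built by conjunction and disjunction from strict polynomial inequalities in $x$, $xy$ and $xy^2$. By Theorem 3, it has a polyhedral proof with auxiliary variables. ∎

## 4 Limits of the Method

Write $\mathcal L$ for the Lie derivative. The first result rests on the Pringsheim obstruction familiar from positive realization theory [8].

**Theorem 4.** *Consider $\dot\theta=1$, $\dot c=-s$, $\dot s=c$, from $(\theta,c,s)=(0,1,0)$. The semialgebraic invariant $S=\{\theta>0\}\cup\{(0,1,0)\}$ has no polyhedral proof in which $Y$ is the whole space.*

*Proof.* Suppose that $P$ is such a proof. By Farkas' lemma, the affine functions that are non-negative on $P$ form a finitely generated cone $\mathcal C$. This cone is preserved by $e^{t\mathcal L}$ for $t\ge0$. For each generator $q$, the derivative $\mathcal Lq$ therefore lies in the closed cone $\mathcal C+\mathbb Rq$. Hence $(\mathcal L+\lambda)\mathcal C\subseteq\mathcal C$ for some $\lambda>0$.

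For $q\in\mathcal C$, the rational series $\sum_k\big((\mathcal L+\lambda)^kq\big)(0,1,0)\,\zeta^k$ thus has non-negative coefficients. Its poles are the numbers $1/(\lambda+\mathrm im)$, where $m$ ranges over the integer frequencies occurring in $q(t,\cos t,\sin t)$. By Pringsheim's theorem, one of its poles of least modulus is real and positive. So only $m=0$ can occur.

Consequently, $q(t,\cos t,\sin t)$ is a polynomial in $t$, and $q$ depends only on $\theta$ on the cylinder $c^2+s^2=1$. No constraint of $P$ then distinguishes $(0,1,0)$ from $(0,-1,0)\notin S$. This is a contradiction. ∎

**Theorem 5.** *In Example 2, the property $x_1\ge0$ contains a semialgebraic invariant. Without auxiliary variables, it has no polyhedral proof of any degree.*

*Proof.* The flow $\varphi_t$ is polynomial in time and state, so the reachable set is a semialgebraic invariant. It satisfies $x_1\ge0$ by Example 2.

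Suppose that $(P,Y)$ is a polyhedral proof, and let $Q$ be the closure of $P\cap Y$. Since $X_0$ has interior, $\nu_d(X_0)$ lies in no hyperplane. So $Q$ is full-dimensional, and its interior lies in $P$. Call a facet inequality $q\ge0$ of $Q$ *essential* if it fails somewhere on $Y$. The other facet polynomials are non-negative on all of $\mathbb R^3$.

Some essential $q$ is divisible by $x_1$. Otherwise, some point of the face $x_1=0$ of $X_0$ would make all the essential polynomials positive. A nearby point with $x_1<0$, at which no facet polynomial vanishes, would then map into the interior of $Q$. This contradicts condition 3. Fix an essential $q=x_1g$.

The relative interior of its facet lies in the interior of $Y$. Indeed, a supporting hyperplane of $Y$ at such a point would also support $Q$ there, so it would be $\{q=0\}$, and $q$ would not be essential.

It follows that $\mathcal Lq\ge0$ on the facet, since otherwise an abstract trajectory from the interior of $Q$ would leave $P$ while staying in $Y$. By Farkas' lemma, $\mathcal Lq+\lambda q\ge0$ on $Q$ for some $\lambda$. For every $\xi\in X_0$, the function $e^{\lambda t}q(\varphi_t\xi)$ is therefore non-negative and non-decreasing.

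Choose $\xi_k\in X_0$ tending to $(0,1,-4)$, with $q(\xi_k)\ne0$. The functions $g(\varphi_t\xi_k)$ are non-zero polynomials in $t$ of bounded degree. After positive rescaling, a subsequence converges to a non-zero polynomial $g_\infty$. The limit
$$e^{\lambda t}\,t(t-1)^2g_\infty(t)$$
is non-negative and non-decreasing on $[0,\infty)$, and it vanishes at $t=1$. It must then vanish on $[0,1]$, which contradicts $g_\infty\ne0$. ∎

## 5 Conclusion and Future Directions

For an unguarded linear ODE or single-path loop with one initial state, a change of bases makes convex polyhedra as strong as all semialgebraic invariants. Auxiliary variables extend this to semialgebraic initial sets and flat hybrid systems, and they cannot in general be avoided.

These are existence results. We do not show that a particular widening finds the polyhedra, and we give no bound on their number of faces. We also leave open whether suitable auxiliary variables yield completeness for guarded systems or for loops with non-commuting transitions.
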